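# Deterministic memory sets a sharp price on protective defection in integrated reciprocity

Claude

*Autonomous unpublished manuscript*

## Abstract

Reciprocators who combine pay-it-forward helping with reputation can coexist with unconditional defectors (ALLD), who shield them from unconditional cooperators (ALLC). Sasaki and Uchida (2026) showed that efficient punishment raises welfare at this coexistence. We determine how far welfare can be raised. We keep their infinite population, error-free reputations, and stationary payoffs. We admit every deterministic $k$-state rule whose memory tracks only whether it was helped and which is *integrated*: when almost always helped, it almost always helps ill-reputed partners. If the benefit $b$ exceeds the helping cost $c$ plus the complexity cost, the least welfare loss at a coexistence has exact order $3^{-k/3}$. A rule that never punishes attains this order. Without complexity costs, its coexistence attracts all interior mixtures with ALLC and ALLD whenever $b>c$, improving the earlier condition $b>2c$. A penalty $\beta$ saves at most $3\log_3(1+\beta/b)+O(1)$ states. For integrated rules that recall only the last $m$ rounds, the least loss has order $1/m$, and we find its exact constant. In that class, any positive penalty is productive for large $m$, however costly it is to impose.

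## Significance Statement

Defectors can protect a cooperative norm, but their presence costs welfare. In an idealized model of integrated reciprocity, we show that no deterministic finite memory of past help removes this cost, and we find the best possible rate of decline: a factor of three for every three memory states. Punishment of fixed strength cannot improve this rate. Its contribution equals that of a bounded number of extra states.

# 1 Introduction

Whether punishment pays depends on what it is compared with. In reputation-based cooperation, withholding help is usually more efficient than imposing costly sanctions (Ohtsuki et al., 2009). More generally, mechanisms that raise cooperation need not raise welfare (Han et al., 2024). Cognition is a further expense, and even small complexity costs can change evolutionary outcomes (Imhof et al., 2005).

Integrated reciprocity brings these issues together. Under integrated indirect reciprocity (IIR), a player helps anyone after being helped and otherwise helps only well-reputed partners. Without complexity costs, IIR coexists stably with ALLD if $b>2c$ (Sasaki et al., 2024). Later work treats larger groups (Sasaki et al., 2025) and separate upstream and downstream types on networks (Dubey & Chakraborty, 2026). Sasaki and Uchida (2026) added punishment to obtain integrated strong reciprocity (ISR). They showed that efficient punishment lifts welfare above the IIR level, while the remaining defectors keep ALLC out. Both IIR and ISR, however, remember a single round. Their comparison does not tell us how much of the remaining loss is unavoidable, or whether a better rule could do without punishment.

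We therefore optimize over rules, measuring complexity by the number of states of an automaton (Rubinstein, 1986). Internal states driven by received help have been studied for upstream reciprocity alone (Barta et al., 2011). We ask three questions. First, how cheap can protective defection be? Second, what does punishment add to the best non-punishing rule with the same memory? Third, what welfare is attainable when each state has a price?

For deterministic integrated rules whose memory reads only the help they receive, we answer these questions with matching bounds. The least loss with $k$ states has order $3^{-k/3}$. Punishment saves a bounded number of states, although it shortens a memory of recent rounds by a constant factor. At a small price $\delta$ per state, the best welfare is $b-c-3\delta\log_3(1/\delta)+O(\delta)$, with or without punishment.

The main tool is a bound, sharp up to an absolute constant, on how strongly a deterministic automaton can react to a rare input. Hellman and Cover (1971) showed that deterministic machines of a given size fail at some tests that a randomized two-state machine solves. Berg et al. (2020) bounded the error exponent of deterministic machines for fixed input biases. We need the regime in which the bias shrinks with the number of states, and we know of no earlier sharp bound there.

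# 2 Results

## 2.1 Game structure

We use the game of Sasaki and Uchida (2026). In every round, each member of an infinite, well-mixed population acts once as donor and once as recipient, with fresh random partners. A donor may help, refuse, or punish. Helping costs $c>0$ and gives $b$. Punishing costs $\gamma\ge0$ and takes away $\beta\ge0$. A reciprocator also pays a complexity cost $d\ge0$ per round. We assume that the payoff of full cooperation among reciprocators is positive:

$$w:=b-c-d>0 .$$

A *miss* is a round in which a player is not helped.

A **rule** is a deterministic automaton with $k$ states. Each state has one successor after help and one after a miss. Each state also prescribes one action toward Good recipients and one toward Bad recipients. We require that every state be reachable from every other. A rule may refuse or punish Good recipients.

As in the source model, followers of the resident rule $R$ are Good, while ALLD and ALLC are Bad whenever ALLD is present. This represents a norm under which any deviation is detected and remembered. For a deterministic rule, each action can be checked against the donor's history.

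Suppose that misses occur independently with probability $\varepsilon\in(0,1)$. Let $\pi(\varepsilon)$ be the stationary distribution of the state, and let $q$ be the stationary probability of helping a Bad recipient. We call a rule **integrated** if

$$q\to1\qquad\text{as }\varepsilon\to0 .$$

This generalizes the upstream clause of IIR and ISR, which have two states and $q=1-\varepsilon$.

## 2.2 Payoffs

Let $x,y,z$ be the frequencies of ALLC, ALLD, and $R$. Let $h$ and $s$ be the stationary probabilities that $R$ helps and punishes a Good recipient, and let $p$ be the probability that it punishes a Bad one. The miss rate of Good players satisfies

$$1-\varepsilon=x+zh. \tag{1}$$

Write $V=bq-\beta p$ for what a Bad recipient expects from an $R$ donor. The payoffs are

$$\begin{aligned}
P_{\rm ALLD}&=bx+zV,\qquad P_{\rm ALLC}=P_{\rm ALLD}-c,\\
P_R&=bx+z\,[(b-c)h-(\beta+\gamma)s]-(1-z)(cq+\gamma p)-d .
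\end{aligned}\tag{2}$$

For ISR, these are the payoffs of the source model. Rules that never punish are covered by setting $\beta=\gamma=0$.

A **coexistence** is a state with $x=0$ and $0<y<1$, together with a solution of Eq. (1), at which $P_R=P_{\rm ALLD}$. The common payoff $W$ is the welfare, and

$$\Lambda=w-W$$

is the **loss**. Our lower bounds hold at every coexistence, stable or not. They include the degenerate case $\varepsilon=1$, with any stationary distribution.

For the rules we construct, Eq. (1) has a unique solution when $0<y<1$. We call their coexistence **stable** if it is asymptotically stable under the replicator dynamics of all three strategies.

## 2.3 Evolutionary dynamics

The **ladder** with $n\ge1$ rungs has $k=3n+2$ states: *calm*, *wary*, and the pairs $(i,a)$ with $1\le i\le n$ and $a\in\{0,1,2\}$. It always helps Good recipients. The rest of the rule is as follows.

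| State | Toward Bad | After help | After a miss |
|---|---|---|---|
| calm | help | calm | wary |
| wary | help | calm | $(1,0)$ |
| $(i,0)$ | punish | $(i,1)$ | $(1,0)$ |
| $(i,1)$ | punish | $(i,2)$ | $(1,0)$ |
| $(i,2)$ | punish | $(i,0)$ | $(i+1,0)$, or calm if $i=n$ |

The **mild ladder** refuses wherever the ladder punishes. Neither rule depends on the payoff parameters, and both are integrated (§S2).

Two consecutive misses start a grudge. The grudge ends once $n$ successive gaps between misses have each had length $2$ modulo $3$. The timing of misses thus serves as a three-sided die. Extracting randomness from the input goes back to von Neumann (1951), and waiting for a run of successes is a standard device in finite-memory testing (see Berg et al., 2020).

**Theorem 1.**

*(i) Fix the payoff parameters and $0<y_0<(w+\beta)/(b-c+\beta+\gamma)$. For all large $n$, the ladder has a stable coexistence that attracts every state with $x=0$ and $0<y\le y_0$. As $n\to\infty$, this coexistence satisfies*

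$$y\sim\frac{2(c+d)}{(w+\beta)\,3^{n+1}},\qquad 
\Lambda\sim\Big(b+\frac{(\gamma-c)(c+d)}{b+\beta}\Big)\,y. \tag{3}$$

*The same holds for the mild ladder, with $\beta=\gamma=0$.*

*(ii) Let $d=0$. For every $b>c$ and every $n\ge1$, the mild ladder has exactly one coexistence. It is stable, attracts every state with $x,y,z>0$, and has $\Lambda\le \frac{2bc}{b-c}\,3^{-n}$.*

The gain is already large for small $n$. The table below uses the parameters of Fig. 1 in Sasaki and Uchida (2026): $b=3$, $c=1$, $\beta=1.5$, $\gamma=0.5$, and $d=0$. Full cooperation yields $2$.

| Rule | States | Share of ALLD | Welfare |
|---|---|---|---|
| IIR | 2 | 0.500 | 0.75 |
| ISR | 2 | 0.305 | 1.13 |
| Mild ladder, $n=1$ | 5 | 0.196 | 1.49 |
| Mild ladder, $n=2$ | 8 | 0.042 | 1.89 |
| Mild ladder, $n=3$ | 11 | 0.013 | 1.97 |

## 2.4 Welfare analysis

Our main result is that no integrated rule improves on the ladder's rate.

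**Theorem 2.** *Consider a rule with $k$ states and any $\beta,\gamma\ge0$.*

*(i) If the rule is integrated, every coexistence satisfies*

$$\varepsilon\ \ge\ \frac{c+d}{20\,(b+\beta)}\,3^{-k/3},\qquad 
\Lambda\ \ge\ \frac{(b-c)(c+d)}{20\,(b+\beta)}\,3^{-k/3}. \tag{4}$$

*(ii) For any rule, integrated or not, $V_0=\lim_{\varepsilon\to0}V$ exists, and every coexistence with $W>0$ satisfies*

$$\Lambda\ \ge\ \frac{(b-c)\,|V_0-w|}{21\,(b+\beta)}\,3^{-k/3}.$$

If the rule always helps Good recipients, then $\varepsilon=y$, so Eq. (4) also bounds the share of defectors. Part (ii) limits what can be gained by dropping the upstream clause. The value $V_0$ does not depend on $c$, so beating the rate requires tuning the rule to one particular cost of helping.

Theorems 1 and 2 give an exchange rate between punishment and memory.

**Corollary 1.** *Let $k(\eta)$ be the fewest states with which an integrated rule has a coexistence of loss at most $\eta$. There is a constant $C$, depending only on $b,c,d$, such that*

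$$k(\eta)\ \ge\ 3\log_3\frac1\eta-3\log_3\Big(1+\frac{\beta}{b}\Big)-C .$$

*If $\gamma\le b+\beta$, the reverse inequality holds with $+C$ in place of $-C$ for all sufficiently small $\eta$, and a stable coexistence achieves it.*

Punishment matters more when memory is confined to the recent past. An **$m$-window rule** is a rule whose state is the record of help and misses in the last $m$ rounds. It is integrated exactly when it helps Bad recipients after $m$ rounds without a miss.

The **relay** is the following $m$-window rule, for $m\ge2$.

- It helps a Bad recipient if the window contains no miss, and punishes otherwise.
- It refuses a Good recipient if the latest round was a miss and the round before was not. Otherwise, it helps Good recipients.

**Theorem 3.** *Put $\lambda(\beta)=\ln\frac{b+\beta}{w+\beta}$. Every coexistence of an integrated $m$-window rule satisfies*

$$\Lambda\ge(b-c)\big(1-e^{-\lambda(\beta)/m}\big).$$

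*For fixed payoff parameters and all large $m$, the relay has a stable coexistence with*

$$\Lambda=\frac{(b-c)\,\lambda(\beta)}{m}+O(m^{-2}),\qquad y=O(m^{-2}).$$

The constant $\lambda(\beta)$ is strictly decreasing in $\beta$ and does not involve $\gamma$. Hence, for any fixed $\beta>0$ and $\gamma\ge0$ and all large $m$, the relay outperforms every non-punishing integrated $m$-window rule. No threshold on the efficiency $\beta/\gamma$ is needed. Forwarded refusals amplify the signal left by a few defectors, so sanctions are rarely paid for.

## 2.5 Welfare under cognitive costs

The preceding results hold $d$ fixed. We now charge for each state.

**Corollary 2.** *Fix $b>c$ and $\beta,\gamma\ge0$, and let a $k$-state rule pay $d=\delta k$. As $\delta\to0$, the supremum of welfare over all coexistences of integrated rules is*

$$b-c-3\delta\log_3(1/\delta)+O(\delta).$$

*A mild ladder attains this expansion at a stable coexistence.*

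# 3 Discussion

The answer to the first question is that protective defection always costs something for the rules considered here, but the cost can be exponentially small. Rare defectors are almost always helped by an integrated rule, so they spread until reciprocators react to them. The smallest miss rate to which $k$ deterministic states can react appreciably has order $3^{-k/3}$, and this determines the loss.

The answer to the second question depends on how memory is organized. Among long window rules, productive punishment is more general than the ISR analysis suggests, because it needs no efficiency threshold. At the parameters of the table, it shortens the required window by an asymptotic factor $\lambda(0)/\lambda(1.5)\approx1.61$. Among all integrated rules, the same penalty is worth only a bounded number of states.

For the third question, when states are cheap, the dominant expense at the optimum is memory itself. Punishment affects only the $O(\delta)$ term.

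These conclusions have limits.

- Payoffs are evaluated at stationarity. At the ladder's coexistence, a grudge lasts on the order of $9^n$ rounds, so large ladders need long lifetimes and slow selection. They mark the limit of the model and are not a proposal about human psychology.
- We inherit the source model's error-free, permanent reputations.
- Memory reads only help and misses. Rules that also store their partners' reputations are not covered.
- Determinism is essential. Consider a two-state rule that starts a grudge after a miss and ends it with probability $\alpha$ after each help. It has $\Omega=\varepsilon/(\alpha(1-\varepsilon))$ in Eq. (S3), and so has a coexistence whose loss vanishes with $\alpha$.
- We compare coexistences under different norms. We do not model competition between norms.

Finding the corresponding limits under finite lifetimes and assessment errors is the natural next step.

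# 4 Materials and methods

**Evolutionary dynamics.** Frequencies follow $\dot x=x(P_{\rm ALLC}-\bar P)$, $\dot y=y(P_{\rm ALLD}-\bar P)$, and $\dot z=z(P_R-\bar P)$, where $\bar P$ is the mean payoff. Put $G=P_R-P_{\rm ALLD}$. On the edge $x=0$, we have $\dot y=-yzG$. For the ladder and the relay, payoffs are smooth near a coexistence, and the Jacobian there is triangular with eigenvalues $-c$ and $-yz\,dG/dy$. The coexistence is therefore stable if $dG/dy>0$ along the edge.

**Collective welfare.** At a coexistence, Eqs. (1) and (2) give

$$\Lambda=(b-c)\varepsilon+(\beta+\gamma)zs+y(cq+\gamma p)\ \ge\ (b-c)\varepsilon. \tag{5}$$

Moreover, $zV=W\le(b-c)z-d\le zw$, so

$$V\le w. \tag{6}$$

**Sensitivity to rare misses.** The following bound is proved in §S1. Here $\|\cdot\|$ denotes total variation distance.

**Proposition.** *For every rule with $k$ states, $\pi_0=\lim_{\varepsilon\to0}\pi(\varepsilon)$ exists, and*

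$$\|\pi(\varepsilon)-\pi_0\|\le20\cdot3^{k/3}\,\varepsilon\qquad(0<\varepsilon<1). \tag{7}$$

The ladder shows that this bound is sharp up to an absolute constant (Eq. (S2)).

**Proof of Theorem 2.** The quantity $V$ is the mean under $\pi(\varepsilon)$ of a function with values in $[-\beta,b]$. Hence $V_0$ exists, and for $\varepsilon<1$,

$$|V-V_0|\le20\,(b+\beta)\,3^{k/3}\varepsilon. \tag{8}$$

(i) For an integrated rule, $V_0=b$. Equation (6) gives $V_0-V\ge b-w=c+d$, and Eq. (8) then gives the bound on $\varepsilon$. That bound is trivial if $\varepsilon=1$. The bound on $\Lambda$ follows from Eq. (5).

(ii) If $W>0$, then $\varepsilon<1$ by Eq. (5). Also $w-\Lambda=W\le W/z=V\le w$, so $|V-w|\le\Lambda$. By Eqs. (5) and (8),

$$|V_0-w|\le\Lambda+\frac{20(b+\beta)3^{k/3}}{b-c}\,\Lambda\le\frac{21(b+\beta)3^{k/3}}{b-c}\,\Lambda .\qquad\blacksquare$$

**Note:** The remaining proofs are in the Supplementary Information.

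# Supplementary Information

## S1 Sensitivity to rare misses: proof of the Proposition

Put $g=3^{1/3}$. Every integer $\ell\ge0$ satisfies $\ell\le g^\ell$. Hence, for nonnegative integers $\ell_i$,

$$\prod_i\ell_i\le g^{\sum_i\ell_i}. \tag{S1}$$

### S1.1 Trees

View the rule as a strongly connected directed multigraph on its state set $Q$. Each vertex has one outgoing *0-edge* (help) and one outgoing *1-edge* (miss). An edge *leaves* a set if its tail is inside the set and its head is outside.

A *tree on $B\subseteq Q$ rooted at $r\in B$* chooses one outgoing edge for each vertex of $B\setminus\{r\}$, such that these edges stay in $B$ and lead every vertex to $r$. Trees are on $Q$ unless stated otherwise. The *cost* of a tree is its number of 1-edges. A tree on $Q$ is determined by its root and its set of 1-edges.

We use the Markov chain tree theorem (see Anantharam & Tsoucas, 1989). It states that, in a finite irreducible chain, the stationary probability of $r$ is proportional to the sum, over trees rooted at $r$, of the product of the edge probabilities. With $\tau=\varepsilon/(1-\varepsilon)$, it follows that $\pi(\varepsilon)$ is the law of the root of a random tree drawn with weight $\tau^{\rm cost}$.

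Let $a_i$ be the number of trees of cost $i$, over all roots, and let $j$ be the least cost. Then $\pi_0$ exists and is the law of the root given that the cost is $j$, as in the theory of stochastic stability (Young, 1993). Therefore

$$\|\pi(\varepsilon)-\pi_0\|\le\Pr({\rm cost}>j)\le\sum_{i\ge1}\frac{a_{j+i}}{a_j}\,\tau^i .$$

The main task is to bound $a_{j+1}/a_j$.

### S1.2 A nested family of cuts

The next lemma is the contraction construction for minimum-cost trees of Edmonds (1967) and Fulkerson (1974). We prove it in a form that covers all roots at once.

Let $\mathcal L$ be a family of subsets of $Q$, which we call *members*. A tree on $B$ rooted at $r$ is **tight** if:

- each of its 1-edges leaves some member; and
- it leaves each member $X\subseteq B$ exactly once if $r\notin X$, and never if $r\in X$.

**Lemma S1.** *There is a family $\mathcal L$ of distinct nonempty proper subsets of $Q$, any two of them nested or disjoint, such that:*

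*(a) no 0-edge leaves a member, and no 1-edge leaves two members;*

*(b) for every $B\in\mathcal L\cup\{Q\}$ and every $r\in B$, there is a tight tree on $B$ rooted at $r$.*

*Proof.* We maintain a partition of $Q$ into blocks, starting with singletons and $\mathcal L=\emptyset$. Throughout, (a) holds, every member lies inside a block, and every block has a tight tree for each root. Call an edge *free* if it is a 0-edge or leaves a member. While there are at least two blocks, perform the following steps.

**Step 1.** Add to $\mathcal L$ each block that no free edge leaves. This preserves (a). By strong connectivity, every block is now left by a free edge. In particular, no set is ever added twice. A new member is not a proper subset of any present or earlier block, so trees already constructed remain tight.

**Step 2.** Following free edges between blocks gives a cycle of distinct blocks $B_1,\dots,B_l$, with $l\ge2$ and a free edge $e_i$ from each $B_i$ to the next block. Merge these blocks.

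Given a root $r$ in the merged block, number the cycle so that $r\in B_l$. Take a tight tree on $B_l$ rooted at $r$. For each $i<l$, take $e_i$ together with a tight tree on $B_i$ rooted at the tail of $e_i$. The union is a tree rooted at $r$. For $i<l$, a member $X\subseteq B_i$ is left exactly once: by $e_i$ if $X$ contains the tail of $e_i$, and by the tree on $B_i$ otherwise. Members inside $B_l$ are left as required. So the union is tight.

The process ends with the single block $Q$. Every member was a block at some stage, which gives (b). $\blacksquare$

Let $\ell_S$ be the number of edges leaving a member $S$. By (a), these edges are 1-edges, and different members have disjoint sets of them. Each vertex is the tail of only one 1-edge. Equation (S1) therefore gives, for every $U\subseteq Q$,

$$\prod_{S\in\mathcal L,\ S\subseteq U}\ell_S\le g^{|U|}. \tag{$*$}$$

All $\ell_S\ge1$, so the same bound holds for any subproduct.

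Let $\nu(r)$ be the number of members that avoid $r$. A tree rooted at $r$ must leave each of them, and by (a) it does so through distinct 1-edges. Its cost is thus at least $\nu(r)$, with equality exactly when it is tight. By (b), $j=\min_r\nu(r)$.

### S1.3 Trees with one extra miss

**Lemma S2.** $a_{j+1}\le17\,g^k a_j$.

*Proof.* Let $T$ be a tree of cost $j+1$ with root $r$. Either $\nu(r)=j+1$ and $T$ is tight, or $\nu(r)=j$. In the second case, $T$ has one edge leaving each member that avoids $r$, and one further 1-edge. We count three types of tree.

**Type 1: $\nu(r)=j$, and the further edge leaves no member that avoids $r$.** Let $u$ be the number of 1-edges of the graph that leave no member avoiding $r$. Then $u+\sum_{S\not\ni r}\ell_S=k$. By Eq. (S1), there are at most $u\prod_{S\not\ni r}\ell_S\le g^k$ trees of this type with root $r$. At most $a_j$ roots have $\nu(r)=j$. This type contributes at most $g^ka_j$ trees.

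**Type 2: $\nu(r)=j$, and one member $S\not\ni r$ is left twice.** Every 1-edge of $T$ now leaves a member, and each other member avoiding $r$ is left once.

Follow $T$ from some vertex of $S$ to $r$. Let $e$ be the last edge on this path that leaves $S$, and let $v$ be its tail. Replace the edges of $T$ with tails in $S\setminus\{v\}$ by a tight tree on $S$ rooted at $v$. The path after $e$ avoids $S$, so the result $T^*$ is a tree rooted at $r$.

Let $\mu$ be the number of members properly inside $S$. None of them contains $v$, since $e$ would then leave two members. Hence $T^*$ has $\mu+1$ 1-edges with tails in $S$. In $T$, a 1-edge with tail in $S$ leaves a member contained in $S$, because an edge leaving a larger member would leave $S$ as well. Hence $T$ has $\mu+2$ such edges, and $T^*$ has cost $j$.

Given $T^*$ and $S$, the edge $e$ is the only edge of $T^*$ leaving $S$. We recover $T$ by specifying its second edge leaving $S$ and its edge leaving each member properly inside $S$. By $(*)$, there are at most $g^{|S|}$ choices.

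Distinct members of the same size $k-i$ are disjoint, so there are at most $k/(k-i)\le i+1$ of them. This type therefore contributes at most

$$a_j\sum_{S\in\mathcal L}g^{|S|}\le a_j\,g^k\sum_{i\ge1}(i+1)g^{-i}<10\,g^ka_j .$$

**Type 3: $T$ is tight.** Fix a tight tree $T_0$ whose root $r_0$ has $\nu(r_0)=j$. For each vertex $r$, let $\Gamma_r$ be the path from $r$ to $r_0$ in $T_0$. Let $U_r$ be the union of the vertices of $\Gamma_r$ and of all members that meet $\Gamma_r$ and avoid $r$. We need three facts.

*Fact 1. No edge of $T_0$ leaves $U_r$.* Edges of $\Gamma_r$ stay in $U_r$. Suppose that a member meets $\Gamma_r$ and is left by $T_0$. Then it avoids $r_0$, so $\Gamma_r$ must leave it, and its unique exit in $T_0$ lies on $\Gamma_r$.

*Fact 2. A member $S$ that meets $U_r$ and avoids $r$ lies inside $U_r$.* This holds by definition if $S$ meets $\Gamma_r$. Otherwise $S$ meets a member $X\subseteq U_r$ that meets $\Gamma_r$. Then $X\not\subseteq S$, so $S\subseteq X$.

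*Fact 3. If $r\ne r'$, then $r'\notin U_r$ or $r\notin U_{r'}$.* Let $X$ be the largest member containing $r$ but not $r'$, or $\{r\}$ if there is none. Define $X'$ symmetrically. These two sets are disjoint. Suppose that $r'\in U_r$ and $r\in U_{r'}$. Then $\Gamma_r$ meets $X'$, and $\Gamma_{r'}$ meets $X$. So $T_0$ leaves both sets. Neither set contains $r_0$, and they have unique exits $e$ and $e'$ in $T_0$. The path $\Gamma_r$ uses $e$ and later $e'$, whereas $\Gamma_{r'}$ uses $e'$ and later $e$. This gives a cycle in $T_0$, a contradiction.

Now let $T$ be tight with root $r$. Form $T^*$ by using the edges of $T_0$ at vertices in $U_r$ and the edges of $T$ elsewhere. By Fact 1, and because $r\in U_r$, this is a tree rooted at $r_0$. Each of its 1-edges leaves a member. We check how often it leaves a member $S$.

- If $S\subseteq U_r$, then $T^*$ leaves $S$ as $T_0$ does.
- If $S$ is disjoint from $U_r$, it contains neither root, and $T^*$ leaves it once, as $T$ does.
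- Otherwise $r\in S$ by Fact 2, so $T$ does not leave $S$. Any exit of $S$ in $T_0$ lies on $\Gamma_r$, so again $T^*$ leaves $S$ as $T_0$ does.

Thus $T^*$ is tight and has cost $j$.

Given $T^*$ and $r$, we recover $T$ from its 1-edges with tails in $U_r$. By tightness and Fact 2, these consist of one exit from each member inside $U_r$ that avoids $r$. By $(*)$, there are at most $g^{|U_r|}a_j$ tight trees rooted at $r$.

Order the vertices by nonincreasing $|U_r|$. Apply Fact 3 to all pairs among the first $i$ vertices. For one of these vertices $r$, the set $U_r$ omits at least $(i-1)/2$ vertices. So the $i$-th set has size at most $k-(i-1)/2$. This type therefore contributes at most

$$a_j\,g^k\sum_{i\ge0}g^{-i/2}<6\,g^ka_j .$$

Adding the three types proves the lemma. $\blacksquare$

### S1.4 Conclusion

Equation (7) is trivial unless $\varepsilon<g^{-k}/20$. In that case, $\tau\le\frac{20}{19}\varepsilon$ and $g^k\tau\le\frac1{19}$.

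There are at most $k2^{k-1}$ trees in total. Put $\kappa=\ln(g^2/2)>0.039$. Then

$$k2^{k-1}g^{-2k}=\tfrac k2e^{-\kappa k}\le\frac1{2e\kappa}<5 .$$

By Lemma S2,

$$\|\pi(\varepsilon)-\pi_0\|\le17g^k\tau+k2^{k-1}\tau^2\le\Big(17+\frac5{19}\Big)g^k\tau\le20\,g^k\varepsilon .\qquad\blacksquare$$

## S2 Dynamics of the ladder: proof of Theorem 1

### S2.1 Stationary behavior

The ladder is strongly connected and always helps Good recipients. Thus $h=1$, $s=0$, and $\varepsilon=y$ throughout the simplex.

A generous spell starts in *calm* and ends at the first pair of consecutive misses. Its mean length is $(1+\varepsilon)/\varepsilon^2$.

In a grudge, the numbers of helped rounds between successive misses are independent and geometric. Each is congruent to $2$ modulo $3$ with probability $1/\theta$, where

$$\theta=1+(1-\varepsilon)^{-1}+(1-\varepsilon)^{-2}\ge3 .$$

The mean number of trials needed for $n$ consecutive successes is $M=\theta+\theta^2+\dots+\theta^n$. By Wald's identity, the mean length of a grudge is $M/\varepsilon$. Spells and grudges alternate, so

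$$\Omega:=\frac{1-q}{q}=\frac{\varepsilon M}{1+\varepsilon}. \tag{S2}$$

As $\varepsilon\to0$, we get $1-q\sim\frac12(3^{n+1}-3)\,\varepsilon$. The ladder is therefore integrated, and Eq. (7) is sharp up to a constant.

On the edge $x=0$, substituting $p=1-q$ in Eq. (2) gives

$$\frac Gq=\Omega\,D(y)-(c+d),\qquad D(y)=w+\beta-(b-c+\beta+\gamma)\,y . \tag{S3}$$

At a coexistence, Eq. (5) gives

$$\Lambda=y\,[\,b+(\gamma-c)(1-q)\,]. \tag{S4}$$

### S2.2 Boundary dynamics: part (i)

On $[0,y_0]$, the function $D$ is positive and does not depend on $n$. Write $G=qDF$, where $F=\Omega-(c+d)/D$. Since $M$ is increasing in $y$ and $M\ge3^n$, we have

$$\Omega'\ge 3^n/4,\qquad \Omega\ge3^ny/2 .$$

For large $n$, it follows that $F'>0$ on $[0,y_0]$ and $F(0)<0<F(y_0)$. So $G$ has a unique zero $y_n$ in this interval, with $G'(y_n)>0$. This coexistence is stable and attracts $(0,y_0]$. Also,

$$y_n\le\frac{2(c+d)}{D(y_0)}\,3^{-n}. \tag{S5}$$

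At $y_n$, we therefore have $\theta=3+O(3^{-n})$ and $M\sim3^{n+1}/2$. Equation (S3) gives $\Omega\to(c+d)/(w+\beta)$, and so $1-q\to(c+d)/(b+\beta)$. Equations (S2) and (S4) now give Eq. (3). $\blacksquare$

### S2.3 Global dynamics: part (ii)

Let $\beta=\gamma=d=0$. On the edge, $G/q=(b-c)z\Omega-c$, where

$$z\Omega=\frac{y}{1+y}\,\Big(z+1+\frac1z\Big)\big(1+\theta+\dots+\theta^{n-1}\big).$$

The first factor has positive derivative in $y$, and the other two are nondecreasing in $y$. The product runs from $0$ to $\infty$. So there is a unique coexistence $y^*$, it is stable, and $G$ has the sign of $y-y^*$ on the open edge. Since $z\Omega\ge3^ny/2$ and $\Lambda\le by^*$, the stated bound on $\Lambda$ follows.

In the interior of the simplex,

$$G=(b-c)z(1-q)-cq ,$$

where $q=q(y)$ extends continuously with $q(0)=1$ and $q(1)=0$. The ratio $x/y$ decays as $e^{-ct}$, so $x=O(e^{-ct})$. The ratio $\sigma=y/(y+z)$ therefore satisfies

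$$\dot\sigma=-\sigma(1-\sigma)\,[\,G_{\rm edge}(\sigma)+o(1)\,].$$

On any compact subset of $(0,1)\setminus\{y^*\}$, the ratio eventually moves toward $y^*$ at a speed bounded away from zero. Hence $\sigma$ converges to $0$, $y^*$, or $1$.

The limit $0$ is impossible, because then $G\to-c$ and $\sigma$ would eventually increase.

Suppose that $\sigma\to1$. Then $x,z\to0$. For $y\ge1/2$, we have $q\le1/\Omega\le3(x+z)^2$, because $M\ge(1-y)^{-2}$. So eventually

$$\frac{d}{dt}\ln\frac zy=G\ge\frac{b-c}2\,z-6cz^2-6cx^2\ge-6cx^2 .$$

The right side is integrable in time, so $z/y$ stays bounded away from zero. This contradicts $\sigma\to1$. Hence $\sigma\to y^*$. $\blacksquare$

## S3 Window rules: proof of Theorem 3

### S3.1 Lower bound

The window contains no miss with probability $(1-\varepsilon)^m$, and an integrated rule then helps Bad recipients. In any other state, a Bad recipient receives at least $-\beta$. By Eq. (6),

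$$(b+\beta)(1-\varepsilon)^m-\beta\le V\le w .$$

Thus $\varepsilon\ge1-e^{-\lambda(\beta)/m}$, and Eq. (5) gives the bound.

### S3.2 The relay

For the relay, $h=1-\varepsilon(1-\varepsilon)$, $s=0$, $q=(1-\varepsilon)^m$, and $p=1-q$. Equation (1) becomes

$$\varepsilon-y-z\varepsilon(1-\varepsilon)=0 .$$

For $0<y<1$, the left side is convex in $\varepsilon$, negative at $0$, and positive at $1$. It has a unique root in $[0,1]$, which is simple and so depends smoothly on $(y,z)$.

This root also attracts nearby orbits of the round-to-round recursion $\varepsilon_{t+1}=y+z\varepsilon_t(1-\varepsilon_{t-1})$. Indeed, the linearized coefficients $z(1-\varepsilon)$ and $-z\varepsilon$ have absolute sum $z<1$.

On the edge $x=0$, we have $y=\varepsilon^2/(1-\varepsilon+\varepsilon^2)$, which has positive derivative for $0<\varepsilon<1$. Equation (2) gives

$$G=w+\beta-(b+\beta)q-(b-c)\varepsilon+y\,[(b-c)q-(\beta+\gamma)(1-q)].$$

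Put $\varepsilon=u/m$. Uniformly for bounded $u$,

$$G=w+\beta-(b+\beta)e^{-u}+O(1/m),\qquad \frac{dG}{du}=(b+\beta)e^{-u}+O(1/m).$$

The limit function has a simple zero at $u=\lambda(\beta)>0$. For large $m$, there is therefore a zero $u=\lambda(\beta)+O(1/m)$ with $dG/dy>0$, which is a stable coexistence. There $y=O(m^{-2})$, and Eq. (5) gives $\Lambda=(b-c)\lambda(\beta)/m+O(m^{-2})$. $\blacksquare$

## S4 Memory and complexity costs

### S4.1 Proof of Corollary 1

The lower bound follows by taking logarithms in Eq. (4).

For the upper bound, let $\gamma\le b+\beta$. The factor multiplying $y$ in Eq. (3) is then at most $b+c+d<2b$. Also $(b+\beta)/(w+\beta)\le b/w$. For all large $n$, the ladder's stable coexistence therefore has

$$\Lambda\le\frac{2b^2(c+d)}{w}\cdot\frac{3^{-n}}{b+\beta}.$$

For small $\eta$, take the least $n$ for which the right side is at most $\eta$, and use $k=3n+2$. $\blacksquare$

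### S4.2 Proof of Corollary 2

Rules with $\delta k\ge b-c$ have $W\le0$ and can be ignored. For the others, Eq. (4) gives

$$b-c-W\ge\delta k+A\,3^{-k/3},\qquad A=\frac{(b-c)c}{20(b+\beta)} .$$

Write $k=3\log_3(1/\delta)+u$. The right side equals $3\delta\log_3(1/\delta)+\delta\,(u+A\,3^{-u/3})$, and $u+A\,3^{-u/3}$ is bounded below over real $u$. This bounds the welfare from above as claimed.

Conversely, take the mild ladder with $n=\lceil\log_3(1/\delta)\rceil$. For small $\delta$, its cost $d=\delta(3n+2)$ is at most $(b-c)/2$. Apply §S2.2 with $y_0=1/4$. On $[0,y_0]$ we have $D\ge(b-c)/4$, so the argument there holds uniformly in $d$. Equations (S4) and (S5) give a stable coexistence with $\Lambda\le by_n=O(\delta)$. Hence

$$b-c-W=d+\Lambda=3\delta\log_3(1/\delta)+O(\delta).\qquad\blacksquare$$
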